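# Obliviously Differentially Private Histograms in Time $O(n\log^{1-c}n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted processor lets an untrusted data collector run a differentially private algorithm, provided that the algorithm's memory accesses are private too. Allen et al. named this requirement *oblivious differential privacy* (ODP). They computed a histogram of $n$ records over $k$ types with $O(\tilde n\log\tilde n/\log\log\tilde n)$ accesses, where $\tilde n=\max(n,k\log n/\epsilon)$. We lower the overhead to $(\log n)^{1-c}$ for an absolute constant $c>0$. The error is unchanged, $\delta$ falls from $1/n^2$ to $n^{-\omega(1)}$, and $n+k$ replaces $\tilde n$ unless $\epsilon$ is very small. We also prove that, for polynomially many types, algorithms that move whole records and counters cannot beat the old overhead.

## 1 Introduction

Histograms of words or visited websites are among the most common statistics collected from users. When users do not trust the collector, the computation can run inside a trusted processor. Its private memory is small, so the records and counters sit encrypted in external memory, where the collector sees every address that is touched. The addresses alone can reveal which users hold the same value.

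Allen et al. [1] prevent this by adding fake records, shuffling obliviously, and then counting in the open. The shuffle costs a factor $\log n/\log\log n$. To our knowledge, no later algorithm with polylogarithmic private memory has a smaller overhead when the number of types is $k=n^{\Omega(1)}$. This raises a question:

*Can a private histogram be computed without paying for a full oblivious shuffle?*

We show that it can. Our results are as follows.

- We give an ODP histogram algorithm that makes $O((n+k)(\log n)^{1-c})$ accesses for $\epsilon\ge 2^{-\sqrt{\log n}}$, and $O(\tilde n(\log n)^{1-c})$ in general (Theorem 4.1). Its output is exactly that of the Laplace mechanism.
- We prove that algorithms that treat records and counters as indivisible need $\Omega(n\log k/\log\log n)$ accesses (Theorem A.1). So for polynomially many types, the improvement requires coding the data.

The algorithm has two parts. The first counts the records while routing far fewer than $\log n$ bits of each; the rest of a record's type is conveyed by a pseudorandom address. This part leaks information, but only about the few records whose addresses collide. The second part is a cheap shuffle, run beforehand. It is far from uniform on the whole database, but nearly uniform on any small set of records, which is enough to hide the leak.

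We use the cost measure of [1], which counts external accesses and not private computation. The only cryptographic tools are encryption, which [1] already needs, and a pseudorandom function. The proof gives $c=10^{-10}$, so the improvement is asymptotic rather than practical.

**Related work.** Mazloom and Gordon [2] and Murakami et al. [3] also combine fake records with a full shuffle. Chan et al. [4] study differentially oblivious algorithms and prove lower bounds using access graphs, as we do in Appendix A. For short keys, Lin and Shi [5] sort obliviously in time $O(n\log k)$, and Koucký and Král [6] count with $O(n\log^2k)$ Boolean gates. These methods are faster than ours for small $k$, but do not improve on [1] when $k=n^{\Omega(1)}$.

Our building blocks have the following sources.

- Lemma 3.1 is the XOR network from OpenAI's multiplication algorithm [7], rewritten for secret translations, with temporary wires as in Li, Li and Liu [8]. The latter speed up sorting with large disk blocks; their bound gives no gain for single-cell accesses.
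- Lemma 3.2 follows the swap-or-not analysis of Hoang, Morris and Rogaway [9]; see also [10].
- Packing short items into one cell is standard for oblivious RAM [11]. Weiss and Wichs [12] use secretly permuted locally decodable codes for oblivious reads.
- Lemma 3.4 is a matching vector code in the framework of Yekhanin and Efremenko [13, 14]. Recent work [15] retrieves one of $2^\kappa$ items from two servers with communication $\kappa^{O(\log\kappa)}$. We need $\kappa^{O(1)}$-bit queries and can afford many of them, so we give a direct construction, without claiming priority for it.

The new contribution is the counting procedure with sparse leakage and its combination with a partial shuffle.

## 2 Preliminaries

### 2.1 Trusted Processors and Oblivious Differential Privacy

A database has $n$ records with types in $\{1,\dots,k\}$, and $n_i$ is the number of records of type $i$. A memory cell holds $\Theta(\log n)$ bits. As in [1], encryption is treated as ideal and a Laplace sample fits in a cell. The *access pattern* is the sequence of external reads and writes with their addresses. *Time* is the length of this sequence.

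**Definition 2.1** ([1]). An algorithm is $(\epsilon,\delta)$-ODP if, for all databases $D,D'$ of size $n$ that differ in one record and every set $S$ of (output, access pattern) pairs,
$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta.$$

The processor can evaluate a secret random function in private memory, and we use disjoint parts of its domain for different purposes. In an implementation it is a pseudorandom function. The guarantee then holds against efficient adversaries, as is already the case because of encryption.

To *publish* a value means to let later addresses depend on it. We prove privacy against an adversary who is given all published values.

### 2.2 Notation and Standard Tools

Logarithms are binary and $n$ is sufficiently large. *Negligible* means $n^{-\omega(1)}$. Two distributions are *close* if their total variation distance is negligible. Let
$$w=\lceil\log n\rceil,\qquad \lambda=\lceil w\log w\rceil,\qquad L=5^{2r},\qquad b=\lceil3\log L\rceil,$$
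where $r$ is the least power of $1728$ with $r\ge w^{1/20}$. Then $b=O(w^{1/20})$, and $L$ exceeds every fixed power of $w$. The padded database will have $N$ records, where $n\le N\le n^{O(1)}$.

The AKS network [16] sorts $s$ cells in time $O(s\log s)$ with a fixed access pattern. By the Chernoff bound, a sum of independent indicators with mean at most $y$ exceeds $6y$ with probability at most $2^{-6y}$.

## 3 Algorithmic Building Blocks

### 3.1 Secret Translations

Translating an array by $s$ moves the entry at each index $i$ to $i+s$. Doing this one coordinate at a time has overhead linear in the dimension. Coding does better.

**Lemma 3.1.** An array indexed by $\mathbb F_5^{2r}$ can be translated by a secret vector in time $O(Lr^{1-c_0})$ with a fixed access pattern, where $c_0=8\cdot10^{-9}$.

*Proof.* Let $h=12$, $v=\binom h3=220$ and $m=h^3=1728$. Consider arrays indexed by $H^m$, where $H$ is a vector space over $\mathbb F_5$, and a secret $s\in H^m$. Addition of arrays means entrywise XOR. For a public $m\times m$ matrix $A$ over $\mathbb F_5$, write $[A]$ for translation by $As$. These maps are additive, and $[A][A']=[A+A']$.

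If $A$ has rank one, a public change of basis turns $[A]$ into a translation of the first coordinate by a secret element of $H$. Call this one *unit*. In general $[A]$ costs $\operatorname{rank}A$ units. We first translate $W$ arrays by $s$, for a constant $W$, using fewer than $Wm$ units and $O(1)$ XORs and public permutations.

*A shear.* Let $S,T$ range over the triples in $\{1,\dots,h\}$, and write $S\sim T$ if $|S\cap T|=1$. Over $\mathbb F_5$, put
$$\phi_T=\tfrac12\big(\mathbf 1_T-\tfrac13\mathbf 1\big),\qquad p_T=\mathbf 1_T\phi_T^{\top}.$$
Since $\phi_S^\top\mathbf 1_T=(|S\cap T|-1)/2$, each $p_T$ is an idempotent of rank one, and $p_Sp_T=0$ when $S\sim T$.

Fix triples for two of the three factors of $\mathbb F_5^m=(\mathbb F_5^h)^{\otimes3}$. Let $P_T$ be the tensor product of their idempotents with $p_T$ in the remaining factor. Define $E$ likewise with the identity in the remaining factor. Then $E$, $E-P_T$ and, for $S\sim T$, $E-P_S-P_T$ have ranks $h$, $h-1$ and $h-2$.

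Given arrays $X_T$, $Y_T$ and side arrays $G_{ST}$ for $S\sim T$, compute
$$\begin{aligned}
X'_T&=[E-P_T]X_T,\\
F_{ST}&=[E-P_S-P_T]\big([P_T]G_{ST}+X_T\big),\\
G'_{ST}&=[P_S]F_{ST}+X'_T,\\
C_a&=[-E]\sum_{T\ni a}X'_T\qquad(1\le a\le h),\\
Y'_S&=[E-P_S]\Big(Y_S+\sum_{a\in S}C_a+\sum_{T\sim S}G_{ST}\Big)+\sum_{T\sim S}F_{ST}.
\end{aligned}$$
Here $F_{ST}=[E-P_S](G_{ST}+[-P_T]X_T)$. Since $|S\cap T|$ is odd only when $T=S$ or $T\sim S$,
$$\sum_{a\in S}C_a=[-P_S]X_S+\sum_{T\sim S}[-P_T]X_T.$$
Equal terms cancel under XOR, leaving
$$G'_{ST}=[E]G_{ST},\qquad Y'_S=[E-P_S]\big(Y_S+[-P_S]X_S\big).$$
The cost is $h-1$ units for each $X$ and each $Y$, $h$ for each side array, and $h^2$ more.

*Three shears.* Take a pair $(X,Y)$ for each of the $v^3$ tuples $(T_1,T_2,T_3)$. Let $P=p_{T_1}\otimes p_{T_2}\otimes p_{T_3}$, and obtain $E_i$ by replacing the $i$th factor with the identity.

In stage $i=1,2,3$, run the shear along factor $i$ for all $v^2$ choices of the other two triples, each time with new side arrays. In stage 2, exchange the roles of $X$ and $Y$ and negate $s$. Apart from the common translation $[A]$, where
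$$A=(E_1-P)-(E_2-P)+(E_3-P),$$
a pair evolves as
$$(X,Y)\to(X,\,Y+[-P]X)\to([P]Y,\,Y+[-P]X)\to([P]Y,\,[-P]X).$$

The idempotents $P,E_1-P,E_2-P,E_3-P$ annihilate one another. Let $A'$ be $I$ minus their sum; it has rank $m-3h+2$. Apply $[A']$ to both arrays of the pair, and apply $[I-E]$ to each side array.

Every input has now been translated by $Js$, where $J$ is $A\pm P+A'$ or $\pm E+(I-E)$. In each case $J$ is public and $J^2=I$. Permuting that input's indices by $J$ before and after the computation makes the translation exactly $s$.

Each triple has 108 neighbors under $\sim$, so there are $W=2v^3+3\cdot108v^3=326v^3$ inputs. Each $X$ or $Y$ costs $3(h-1)+(m-3h+2)=m-1$ units, and each side array costs $m$. The total is
$$Wm-2v^3+3v^2h^2=Wm-8v^2.$$

*Recursion.* Let $\tau_d$ be the time per cell to translate $W^d$ arrays indexed by $\mathbb F_5^{m^d}$ by a common secret. Clearly $\tau_0=O(1)$. For $d\ge1$, form $W$ bundles of $W^{d-1}$ arrays and apply the construction to the bundles, with $H=\mathbb F_5^{m^{d-1}}$. A unit consists of independent instances of level $d-1$. Hence
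$$\tau_d\le(m-8v^2/W)\,\tau_{d-1}+O(1).$$
As $8v^2/(Wm\ln m)>c_0$, we get $\tau_d=O(r^{1-c_0})$ for $r=m^d$.

Finally, view the given array as $5^r$ arrays indexed by $\mathbb F_5^r$. Since $W^d=r^{O(1)}\le5^r$, padding their number to a multiple of $W^d$ at most doubles it. Translate the first $r$ coordinates in this way, and then the last $r$. ∎

### 3.2 Shuffling a Small Set

A *round* on $U$ positions publishes a random partition into rows of size $\ell$. It identifies each row with a group and translates the row by an independent, uniform, secret element. We use two kinds of rounds:

- **Row rounds.** The partition is uniformly random and $\ell=L$.
- **Swap rounds.** The positions form a vector space over $\mathbb F_2$. The rows are the pairs $\{a,a+s\}$ for a uniform nonzero *round vector* $s$.

**Lemma 3.2.** Fix $q$ distinct positions and run $R$ independent rounds of one kind. Jointly with the partitions, the images of these positions are within total variation distance
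$$q\sqrt U\,(q\ell/U+1/\ell)^{R/2}$$
of $q$ uniformly random distinct positions independent of the partitions.

*Proof.* Follow the $j$th item, conditioning on the partitions and on the paths of the first $j-1$ items so far. Call a position *free* if none of these items occupies it. Call a row free if all its positions are. Let $d$ be the conditional distribution of item $j$ minus the uniform distribution on free positions. Initially $\|d\|_2^2\le1$.

In the next round, the translation of each non-free row becomes known, so $d$ is permuted there. On each free row, $d$ is replaced by its average.

Let $\alpha$ be the probability that a given free position lies in a free row. Let $\alpha'$ be the probability that two given free positions share a free row. For both kinds of rounds, these do not depend on the positions chosen, and $1-\alpha\le q\ell/U$. Since $\sum_{a\ne a'}d_ad_{a'}=-\|d\|_2^2$,
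$$\mathbb E\|d_{\rm new}\|_2^2=\Big(1-\alpha+\frac{\alpha-\alpha'}{\ell}\Big)\|d\|_2^2\le\Big(\frac{q\ell}U+\frac1\ell\Big)\|d\|_2^2.$$
After $R$ rounds, Cauchy–Schwarz gives $\mathbb E\|d\|_1\le\sqrt U(q\ell/U+1/\ell)^{R/2}$. By convexity, the bound also holds when we condition only on the partitions and the final positions of the earlier items. Summing over $j$ proves the lemma. ∎

### 3.3 Routing Short Packets

Let $B$ be the power of two with $64N/\lambda\le B<128N/\lambda$, and let $Z=24\lambda$. Each of $N$ array positions secretly requests one of $B$ *bins*. In a *delivery*, it sends $p\le w$ bits to that bin. In a *read*, it fetches the bin's $p$-bit entry from a table. The procedure $\mathsf{route}$ does either.

1. Each position draws a uniform $b$-bit tag. Its *address* is the pair (bin, tag).
2. Choose a fresh permutation $\rho$ of the $B2^b$ addresses, made of $\lambda$ swap rounds. The secret bit of each pair comes from the random function, so $\rho$ can be evaluated in private memory. Publish the round vectors and each position's value $\rho(\text{address})$.
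3. Find repeated published values by radix sort. The positions holding them are *exposed*. Publish their bins and serve them directly.
4. For every other position, place a packet at $\rho(\text{address})$. A packet stores only its current tag and $p$ bits. Each bin is stored as $3Z$ slots, packed into cells.
5. Undo the rounds from last to first. A round pairs up the bins, or maps each bin to itself, according to its round vector. Load each pair into private memory, perform the swaps, and write it back. Every packet ends in its requested bin.
6. For a read, copy each bin's table entry into its packets and redo the rounds. Order each bin's packets by tag. The published values now determine the slot from which each position collects its answer.

**Lemma 3.3.** The procedure takes time $O(N(b+p)\log w)$. Unless a bin overflows, its access pattern is determined by the published values. If each bin is requested at most $Z$ times, overflow has negligible probability.

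*Proof.* A bin occupies $O(\lambda(b+p)/w)$ cells, so a round takes time $O(N(b+p)/w)$. There are at most $2\lambda$ rounds, and the other steps take time $O(N)$. The claim about the access pattern follows from the description.

To bound overflow, fix the addresses and round vectors. The configurations visited are the images of the unrepeated addresses under initial segments of $\rho$. Let $y_a$ be the probability that address $a$ is occupied. We claim that every set $A$ of addresses satisfies
$$\Pr[\text{all of }A\text{ is occupied}]\le\prod_{a\in A}y_a.$$
This holds initially. A random swap of $a$ and $a'$ replaces $y_a$ and $y_{a'}$ by their mean. If $A$ contains exactly one of them, the inequality is preserved by averaging. If it contains both, the left side is unchanged and the right side cannot decrease.

A round averages the sums $\sum y_a$ of paired bins, so these sums stay at most $Z$. The load $Y$ of a bin therefore satisfies $\mathbb E\,2^Y\le\prod_a(1+y_a)\le e^Z$, and $\Pr[Y>3Z]\le2^{-Z}$. A union bound over bins and rounds finishes the proof. ∎

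### 3.4 Spreading Reads Evenly

Routing needs balanced requests, but many records may want the same table entry. The following code removes the imbalance.

**Lemma 3.4.** Let $a\ge1$, $\kappa=3^a-1$ and $\mu=3^{2a-1}$, and let $Q\equiv1\pmod\mu$ be prime. A message of $2^\kappa$ symbols of $\mathbb F_Q$ can be encoded into $K=\mu^{4\kappa^2}$ symbols so that any message symbol is recovered exactly from $t=2^a$ nonadaptive reads, each uniformly distributed.

*Proof.* For $f,g\in\{0,1\}^\kappa$, let $u_f=(f,\mathbf 1-f)^{\otimes2}$ and $v_g=(\mathbf 1-g,g)^{\otimes2}$. Then $\langle u_f,v_g\rangle=\Delta^2$, where $\Delta$ is the Hamming distance between $f$ and $g$.

Let $\gamma\in\mathbb F_Q$ have order $\mu$, so that $\omega=\gamma^{9^{a-1}}$ has order 3. Define
$$\Phi(X)=\prod_{j=0}^{a-1}\frac{X^{9^j}-\omega}{1-\omega}=\sum_{i=1}^{t}\varphi_iX^{d_i}.$$
Clearly $\Phi(1)=1$. If $1\le\Delta\le\kappa$, write $\Delta=3^ju$ with $3\nmid u$ and $j<a$. Then $(\gamma^{\Delta^2})^{9^{a-1-j}}=\omega^{u^2}=\omega$, so $\Phi(\gamma^{\Delta^2})=0$.

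Encode $(y_g)$ as $C(z)=\sum_gy_g\gamma^{\langle z,v_g\rangle}$ for $z\in\mathbb Z_\mu^{4\kappa^2}$. Then
$$\sum_i\varphi_iC(z+d_iu_f)=\sum_gy_g\gamma^{\langle z,v_g\rangle}\Phi\big(\gamma^{\langle u_f,v_g\rangle}\big)=y_f\gamma^{\langle z,v_f\rangle}.$$
This recovers $y_f$. For uniform $z$, each point $z+d_iu_f$ is uniform. ∎

From now on, $a$ is the largest integer with $3^a\le w^{1/5}$. Then
$$t/\kappa=O(w^{-0.07}),\qquad \lambda\le K,\qquad K4^\kappa\le2^{\sqrt w}.\tag{1}$$
By Linnik's theorem, the least prime $Q\equiv1\pmod\mu$ is at most $\mu^{O(1)}$. Symbols thus have $\Theta(\log w)$ bits. To handle entries of $O(\log w)$ bits, we encode $O(1)$ messages side by side.

## 4 An Obliviously Differentially Private Histogram

**Theorem 4.1.** Let $c=10^{-10}$, $k\le n^{O(1)}$ and $n^{-O(1)}\le\epsilon\le\log n$. There is an $(\epsilon,n^{-\omega(1)})$-ODP histogram algorithm with $O(\log n\log\log n)$ cells of private memory and worst-case time
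$$O\big(\bar n\,(\log n)^{1-c}\big),\qquad \bar n=n+k+\frac{k\,2^{-\sqrt{\log n}}+\sqrt k\log n}{\epsilon}.$$
With probability at least $1-\theta$, its output satisfies
$$\max_i|\hat n_i-n_i|\le\frac2\epsilon\ln\frac k\theta.$$

In this range $\bar n=O(\tilde n)$. If $\epsilon\ge2^{-\sqrt{\log n}}$, then $\bar n=O(n+k)$.

The plan is to group types into buckets, give each bucket an interval of bins proportional to its size, and deliver every record to a random bin of its interval. The difficulty is that each record must first find its interval. It does so by walking down a prefix tree. Lemma 3.4 lets it advance $\kappa$ bits with only $t\ll\kappa$ balanced reads.

Let $\beta=\lceil3\sqrt w\rceil$. Divide the types into *buckets* of $2^\beta$ consecutive types (the last may be smaller), and add one dummy bucket. Give the buckets binary *labels* of length $\sigma$, the least multiple of $\kappa$ that suffices. A record consists of a label and a $(\beta+1)$-bit *payload*, which is either its type's offset in the bucket or $\bot$. A *prefix of level $j$* is any string of $j\kappa\le\sigma$ bits. Put
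$$J=\big\lceil\lambda\sqrt{\min(k,2^\beta)}/\epsilon\big\rceil.$$

1. **Pad.** Draw independent $X_1,\dots,X_k\sim\mathrm{Lap}(2/\epsilon)$. For each non-dummy bucket $x$, let $S_x=\sum_{i\in x}X_i$, and fail if $|S_x|\ge J$. Append $2J$ records with payload $\bot$. Of these, $J+\lceil S_x\rceil$ get label $x$ and the rest get the dummy label. Finally, add dummy records until the length $N$ is at least $k$ and divisible by $L$.

2. **Sample.** Select each record independently with probability $1/\lambda$. After each block of $\lambda^2$ records, write out the selected labels padded to $6\lambda$ cells, failing if they do not fit. Sort the sample with the AKS network and publish it. Let $s_x$ be the number of sampled labels that begin with $x$.

3. **Allocate.** Treat each level separately, with its own $B$ bins. Prefix $x$ needs an aligned interval of $2^{g_x}$ bins, where $2^{g_x}$ is the least power of two that is at least $s_x+K$. The random function supplies $\lambda$ independent uniform candidate intervals, which we publish. In decreasing order of length, give each prefix its first free candidate, failing if there is none.

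   The *ticket* of $x$ consists of $g_x$ and the index of that candidate. It has $O(\log w)$ bits and, together with $x$, determines the interval. If $|x|<\sigma$, encode the tickets of the $2^\kappa$ children of $x$ by Lemma 3.4. Write $\lfloor2^{g_x}/K\rfloor$ copies of the codeword into the interval, one coordinate per bin.

4. **Shuffle.** Apply $\lceil\lambda/r\rceil$ row rounds to the records, using Lemma 3.1 on each row. Call the resulting permutation $\pi$.

5. **Find tickets.** Every record starts with the ticket of the empty prefix. At each level, it obtains the ticket of its next prefix by the decoder of Lemma 3.4, with its own randomness. Each read goes to a uniformly random copy of the codeword in its current interval. The $i$th reads of all records are served by one call to $\mathsf{route}$.

6. **Count.** With one more call, deliver each payload to a uniformly random bin of its bucket's interval. Each bucket now has a public list, consisting of the slots of its bins and its records exposed in this call. Process the list in chunks of $2^\beta$. Sort a chunk together with the bucket's counters by offset, add the payloads other than $\bot$ to their counters in one scan, and sort again to extract the counters. Both sorts use the AKS network. Output $\hat n_i=n_i+X_i$.

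If a step fails or a bin overflows, the algorithm computes $n_i+X_i$ directly from a saved copy of the input, in time $O(n+k)$. The output is therefore always that of the Laplace mechanism. Failures will be charged to $\delta$.

There are $O(N/2^\beta)$ buckets, so (1) gives
$$2^\sigma K2^\kappa=O\big(N2^{-2\sqrt w}\big).\tag{2}$$
The number of calls to $\mathsf{route}$ is $t\sigma/\kappa+1=O(w^{0.93})\le w$. We first show that these calls expose few records.

**Lemma 4.2.** On every padded array, except with negligible probability, Steps 2–6 do not fail or overflow, and at most $N/L^2$ records are ever exposed.

*Proof.* A sample block overflows with probability at most $2^{-6\lambda}$. If none does, the sample has at most $12N/\lambda$ labels. By (2), the intervals of one level then have total length at most
$$2\big(12N/\lambda+2^\sigma K\big)\le26N/\lambda\le B/2.$$
Earlier intervals are unions of aligned intervals of the current length. Each candidate is therefore free with probability at least $1/2$, and a prefix fails with probability at most $2^{-\lambda}$.

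Let $N_x$ be the number of records whose labels begin with $x$. We claim that $N_x\le2\lambda(s_x+K)$ for all $x$, except with negligible probability. This is immediate if $N_x\le2\lambda K$. Otherwise $\mathbb Es_x=N_x/\lambda>2K$, and $s_x$ falls below half its mean with probability at most $e^{-K/4}$.

Fix a sample and allocation with these properties, and consider one call. The records with the current prefix $x$ independently request uniform bins from a set of at least $2^{g_x}/2$ bins. These sets are disjoint for different $x$. Each bin thus expects at most $4\lambda$ requests, and receives more than $Z$ with probability at most $2^{-Z}$. Lemma 3.3 then bounds the probability of overflow.

Now fix the requested bins and reveal the tags one at a time. Each repeats an earlier address with conditional probability at most $Z/2^b$. Except with negligible probability there are at most $6NZ/2^b$ repeats, and at most twice as many exposed records. Over all calls, this is at most $12NZw/L^3\le N/L^2$. All union bounds above range over $n^{O(1)}$ events. ∎

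Next we show that the partial shuffle hides who the exposed records are.

**Lemma 4.3.** If two padded arrays have the same number of records in every bucket, then the access patterns of Steps 2–6 on them are close.

*Proof.* Consider an ideal run in which sample blocks and bins have unlimited capacity. It stops only if the sample has more than $12N/\lambda$ labels or the allocation fails. Call its list of published values the *view*. By Lemma 4.2, except with negligible probability the real access pattern is a fixed function of this view. So it suffices to compare views.

The decoder randomness, choices of copies and bins, and tags are generated from coins that are i.i.d. across positions. We may therefore attach these coins to the records before the shuffle.

Let $\Theta$ consist of everything published in Steps 2 and 3, together with every record's address in every call. Reads in the ideal run are always correct. Hence $\Theta$ is independent of all the row rounds and swap rounds. It determines the set $\mathcal E$ of records that are ever exposed. Fix $\Theta$; by Lemma 4.2 we may assume that the run does not stop and that $|\mathcal E|\le N/L^2$. We make two changes.

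First, replace each $\rho$ by a uniform permutation independent of its round vectors. A call evaluates $\rho$ at no more than $N$ addresses, all fixed by $\Theta$, out of $U=B2^b\ge8N$. By Lemma 3.2, each replacement changes the view by at most $N\sqrt U(3/4)^{\lambda/2}$, which is negligible.

The values $\rho(\text{address})$ in a call are now a uniformly random injective relabeling of the addresses. Their distribution depends only on which positions share an address. This information, and the published bins of the exposed positions, are determined by $\Theta$ and the restriction of $\pi$ to $\mathcal E$.

Second, replace $\pi$ by a uniform permutation independent of the published partitions. Only its restriction to $\mathcal E$ matters. By Lemma 3.2, the view changes by at most $N^{3/2}(2/L)^{\lambda/(2r)}\le N^{3/2}2^{-\lambda}$, which is negligible.

Now average over $\Theta$. In the resulting experiment the records have i.i.d. coins, the sample is published in sorted order, and $\pi$ is uniform. Reordering the input therefore leaves the distribution of the view unchanged. Payloads never affect the view. Its distribution thus depends only on the bucket sizes. ∎

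*Proof of Theorem 4.1.* **Error.** Each $|X_i|$ exceeds $\frac2\epsilon\ln\frac k\theta$ with probability $\theta/k$. A union bound gives the claim.

**Privacy.** Let $g=\min(k,2^\beta)$. The Laplace moment generating function gives
$$\mathbb E\exp\Big(\pm\frac{\epsilon S_x}{4\sqrt g}\Big)\le\Big(1-\frac1{4g}\Big)^{-g}\le\frac43.$$
Hence $\Pr[|S_x|\ge J]\le3e^{-\lambda/4}$, and Step 1 fails with negligible probability. When it succeeds, its access pattern is fixed, and a non-dummy bucket $x$ has exactly
$$\sum_{i\in x}n_i+J+\lceil S_x\rceil=J+\Big\lceil\sum_{i\in x}\hat n_i\Big\rceil$$
records. Since $N$ is fixed, all bucket sizes are functions of the output $\hat n$.

Let $\mathsf{Sim}(\hat n)$ be the access pattern of Steps 2–6 on a canonical array with these sizes, defined arbitrarily if no such array exists. By Lemma 4.3, on every database the pair (output, access pattern) is within a negligible distance $\nu$ of $(\hat n,\mathsf{Sim}(\hat n))$.

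The latter pair is a post-processing of the Laplace mechanism for a query of sensitivity 2, so it is $\epsilon$-differentially private [17]. The algorithm is therefore $(\epsilon,(1+e^\epsilon)\nu)$-ODP. This $\delta$ is negligible because $\epsilon\le\log n$.

**Time.** Step 1 appends $2J\lceil k/2^\beta\rceil$ records before the final padding. This is $O(\lambda\sqrt k/\epsilon)$ if $k\le2^\beta$, and $O(\lambda k2^{-\beta/2}/\epsilon)$ otherwise. Hence $N=O(\bar n\log w)$.

- Steps 1 and 2 take time $O(N)$, since the sample occupies $O(N/\lambda)$ cells.
- Step 3 spends $O(K2^\kappa)$ per prefix and $O(B)$ per level. By (2), the total is $O(N)$.
- Step 4 takes time $O(N(\lambda/r)r^{1-c_0})=O(Nw^{1-c_0/20}\log w)$. Drawing a public partition and gathering its rows costs only $O(N)$ per round.
- Step 5 makes $O(w^{0.93})$ calls, each of cost $O(Nw^{0.05}\log w)$.
- Step 6 takes time $O(N\sqrt w\log w)$ for the delivery and $O(N\beta)$ for the sorts.

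Since $c_0/20=4c$, the total is $O(\bar n\,w^{1-c})$.

**Private memory.** A sample buffer, the round vectors of one call, two bins, and the recursion stack of Lemma 3.1 all fit in $O(\lambda)$ cells. ∎

## A Lower Bound for Indivisible Records

A *token* is a set of input records of one type. It models a record, or a counter that has absorbed those records. Call an algorithm *indivisible* if it obeys these rules:

- Every cell holds at most one token, and each record starts in its own external cell.
- Tokens may be copied or dropped. Two tokens of the same type may be united in private memory.
- At the end, the output cell of each type holds the token of all its records.

The algorithm may choose its moves in any way, and fake records count as empty tokens. The shuffle-based algorithm of [1] is indivisible, as are histograms built from sorting networks.

**Theorem A.1.** Let $k\le n/10$, $\epsilon=O(1)$ and $\delta\le1/10$. An indivisible $(\epsilon,\delta)$-ODP histogram algorithm with $M\ge2$ private cells has worst-case time $\Omega(n\log k/\log M)$.

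*Proof.* Let $T$ be the worst-case time and let $d=\lfloor\log k/(4\log(2M+3))\rfloor$. Every record that shares its type must be read, so $T\ge n-k$. We may therefore assume that $k$ is large and $d\ge1$.

Build a multigraph from the access pattern. It has a node for each input record and a node for each epoch of $M$ accesses. Join consecutive epochs by an edge of capacity $M$. For each access, add an edge of capacity 1 from its epoch to the epoch that previously accessed the same cell. For the first access to an input cell, use that record's node instead.

Degrees are at most $2M+2$, and the total capacity is at most $2T$. An edge carries no more tokens than its capacity. The edges carrying tokens of a given type connect all records of that type.

Call a record *isolated* if no other record of its type lies within distance $2d$. A ball of this radius has at most $(2M+3)^{2d}\le\sqrt k$ nodes.

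Draw $D$ uniformly at random, and obtain $D'$ by resampling record $j$. The type $D_j$ is independent of $D'$ and of the graph produced on $D'$. So it matches another record in that graph's ball around $j$ with probability at most $1/\sqrt k$. Applying privacy to each fixed pair $(D,D')$ and averaging, record $j$ fails to be isolated in the run on $D$ with probability at most $e^\epsilon/\sqrt k+\delta\le1/5$.

Some run therefore has at least $4n/5-k\ge0.7n$ isolated records whose types are not unique. From each, take the first $d$ edges of a path that carries its type and leads to another record of that type. Segments of the same type lie in disjoint balls of radius $d$. Segments of different types use different tokens. Hence $2T\ge0.7\,nd$. ∎

## B Comparison of Histogram Algorithms

The table takes $k=n^\alpha$ for a constant $0<\alpha<1$, constant $\epsilon$, and polylogarithmic private memory.

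| Algorithm | External accesses |
|---|---|
| Sorting network [16] or oblivious RAM [11] | $O(n\log n)$ |
| Allen et al. [1] | $O(n\log n/\log\log n)$ |
| Any indivisible algorithm (Theorem A.1) | $\Omega(n\log n/\log\log n)$ |
| Theorem 4.1 | $O(n(\log n)^{1-c})$ |
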